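\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{(a)}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The limits of the household formula for node2vec random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schroeder and Stegehuis expressed the stationary distribution of the node2vec random walk on a household model with vertex-transitive communities through the mean time spent in each community. We study for which other communities this formula survives, with time counted node by node. We assume that every node has an edge leaving its community, and that no such edge lies in a triangle. Call a community \emph{flat} if the three corners of each of its triangles have the same degree. For flat communities the formula holds for all positive parameters, and it has a closed form. Our main result is a converse. If the return parameter $p$ and the in-out parameter $q\ne1$ satisfy $1/2\le q\le\max\{5,16p\}$, then \emph{every} non-flat community breaks the formula: there are arbitrarily large household models, built from copies of this community alone, in which the masses of two copies differ by a factor exponential in the number of nodes. For a given non-flat community and a given $p$, this happens for all but finitely many $q>0$. The restriction on the parameters cannot be dropped. For every $p$, we construct non-flat communities that satisfy the formula at arbitrarily large values of $q$, although the walk on them violates detailed balance.
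\end{abstract}

\noindent\textbf{Keywords:} node2vec, second-order random walks, stationary distribution, household models, detailed balance

\section{Introduction}

The stationary probability of a node under the simple random walk is proportional to its degree. Up to normalization, it can therefore be computed without knowing anything about the rest of the graph. The same is true when backtracking steps receive a different weight~\cite{MM}. The node2vec random walk~\cite{GL}, which is widely used to sample networks for embedding algorithms, also gives a separate weight to steps that close a triangle. This changes the stationary distribution, and it is natural to ask when a local description remains possible.

Schroeder and Stegehuis~\cite{SS} found such a description for household models. In these graphs, every node of a universe graph is replaced by a community. When the communities are vertex-transitive and each node has one edge to the outside, the stationary probability of a node is proportional to the mean duration of a visit to its community. In particular, it does not matter how the communities are wired together. The proof uses the symmetry of the communities throughout. Later, Avena, Bet, Schroeder and Stegehuis~\cite{ABSS} found the stationary distribution on all regular graphs, where the walk satisfies a directed form of detailed balance. Both results give sufficient conditions for a local formula. They leave open which conditions are necessary.

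In this paper, we study this question for communities in which every node has at least one edge to the outside, and none of these edges lies in a triangle. We show that the relevant property is flatness, which means that no triangle contains two nodes of different degrees. Flat communities satisfy a node-by-node version of the household formula for all positive parameters. For in-out parameters $q\ne1$ between $1/2$ and $\max\{5,16p\}$, where $p$ is the return parameter, no other community of any size does. Copies of any non-flat community can then be wired so that the formula is wrong by an exponential factor. For example, this happens for a clique on at least four nodes with a single edge removed.

One might expect the same classification for every $q\neq 1$, and for each fixed community and each $p$ we prove that it can fail for at most finitely many $q$. However, exceptions do exist. For every $p$ we construct non-flat communities in which, at one carefully chosen large value of $q$, the effects of the unbalanced triangles cancel exactly. At these parameters the household formula holds for every wiring, while the stationary walk carries a non-zero current.

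\subsection{Notation}
All graphs are finite and simple. For a graph $G=(V,E)$, the set $\bar E$ contains both orientations of every edge. We call $w$ the head of the directed edge $(v,w)$. The neighborhood and the degree of $v$ are $N(v)$ and $d_v$. The number of triangles containing the edge $\{v,w\}$ is $t_{vw}=|N(v)\cap N(w)|$, and $T_v$ is the number of triangles containing $v$. Thus $\sum_{w\in N(v)}t_{vw}=2T_v$. We write $\one$ for the all-one row vector.

\subsection{Organization of the paper}
Section~\ref{sec:walk} recalls the walk. Section~\ref{sec:results} defines the graph model and states the three theorems. Section~\ref{sec:examples} applies them to regular communities, rings and modified cliques. The theorems are proved in Sections~\ref{sec:dichotomy}--\ref{sec:exception}, and Section~\ref{sec:conclusion} discusses what remains open.

\section{node2vec random walks}\label{sec:walk}

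We use the parametrization of~\cite{MM,SS}, and we always assume that $\alpha,\beta,\gamma>0$.

\begin{definition}[node2vec random walk]
For two neighbors $u,w$ of a node $v$, let
\[
\lambda(u,v,w)=
\begin{cases}
\alpha&\text{if }u=w,\\
\beta&\text{if }\{u,w\}\in E,\\
\gamma&\text{otherwise},
\end{cases}
\qquad
Z(u,v)=\sum_{w\in N(v)}\lambda(u,v,w).
\]
The node2vec random walk $(X_i)$ moves to a neighbor $w$ of its current position with probability
\[
\PP(X_{i+1}=w\mid X_i=v,\ X_{i-1}=u)=\frac{\lambda(u,v,w)}{Z(u,v)}.
\]
\end{definition}

Only the ratios of the weights matter. The return parameter and the in-out parameter of~\cite{GL} are
\[
p=\beta/\alpha,\qquad q=\beta/\gamma .
\]
It is convenient to measure the weights from $\gamma$. We put
\[
\kappa=\alpha-\gamma,\qquad \eps=\beta-\gamma,\qquad A_v=\gamma d_v+\kappa=\alpha+(d_v-1)\gamma,\qquad a_v=1/A_v .
\]
Since $\lambda(u,v,w)=\lambda(w,v,u)$, we have
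\begin{equation}\label{eq:Z}
\sum_{u\in N(v)}\lambda(u,v,w)=Z(w,v)=A_v+\eps t_{vw}.
\end{equation}

On a connected graph, the pairs $(X_{i-1},X_i)$ form an irreducible Markov chain on $\bar E$. We denote its unique stationary distribution by $\bar\pi$. The stationary distribution of the walk on the nodes is $\pi(v)=\sum_{u\in N(v)}\bar\pi(u,v)$. If $q=1$, then $\pi(v)$ is proportional to $d_v$~\cite{MM}, so the case of interest is $q\ne1$.

\section{Main results on household graphs}\label{sec:results}

We start from the household model of~\cite{SS} and remove its two symmetry assumptions. Communities may be arbitrary connected graphs, and their nodes may have different numbers of edges to the outside.

\begin{definition}[Community]
A community $H$ is a connected graph in which each node $v$ carries $b_v\ge1$ additional half-edges, called arms. The degree $d_v$ counts both the edges and the arms at $v$. The total number of arms is $k_H$.
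\end{definition}

\begin{definition}[Household model]
Let $G'$ be a connected graph with at least one edge, called the universe graph. Replace each node $v'$ of $G'$ by a community with $d_{v'}$ arms, and match these arms with the edges at $v'$ in any way. For each edge of $G'$, join the two arms matched with it. The resulting graph $G$ is a household model if none of these joining edges lies in a triangle of $G$.
\end{definition}

The last condition is automatic if every node has exactly one arm, as in~\cite{SS}, and also if $G'$ has no triangles. It ensures that the motion of the walk inside a community does not depend on the rest of $G$. When we study a single community, we may therefore let each arm end in a separate outside node, which we include in $N(v)$.

Suppose that the walk enters $H$ through arm $i$. Let $g_{H,i}(v)$ be the expected number of visits to $v$ before it leaves $H$, where the entrance counts as a visit. Put $g_H(v)=\sum_i g_{H,i}(v)$. Let $\tau^{(H)}$ be the total time spent in $H$ when the entrance arm is uniform, so that $\sum_{v\in H}g_H(v)=k_H\E[\tau^{(H)}]$. Finally, let $\cH_G$ be the set of community types in $G$, and let $n^G_H$ be the number of communities of type $H$. We say that $G$ satisfies the \emph{household formula} if
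\begin{equation}\label{eq:HF}
\pi(v)=\frac{g_{\tilde H}(v)}{\sum_{H\in\cH_G}k_H\,n_H^G\,\E[\tau^{(H)}]}
\qquad\text{for every node $v$ in a community of type $\tilde H$.}
\end{equation}
For a vertex-transitive community with one arm per node, called automorphic in~\cite{SS}, we have $k_H=|H|$ and $g_H(v)=\E[\tau^{(H)}]$. For such communities, \eqref{eq:HF} is \cite[Theorem~3.3]{SS}.

The \emph{exit matrix} $S_H$ has as its entry $S_H(i,j)$ the probability that a walk entering $H$ through arm $i$ leaves through arm $j$. It is a stochastic matrix with positive entries. We let $\nu$ be its stationary vector and define
\[
\rho(H)=\max_{i,j}\ \nu_j/\nu_i .
\]

\begin{definition}[Neutral and flat communities]
A community $H$ is \emph{neutral} for $(\alpha,\beta,\gamma)$ if $S_H$ is doubly stochastic, that is, if $\rho(H)=1$. It is \emph{flat} if $d_u=d_v=d_w$ for every triangle $\{u,v,w\}$ of $H$.
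\end{definition}

Neutrality is a property of the walk, whereas flatness can be read off from the graph. Our first theorem shows that neutrality is exactly what the household formula needs, and that the formula fails badly without it.

\begin{theorem}\label{thm:dichotomy}
Let $\alpha,\beta,\gamma>0$.
\begin{enumerate}
\item Every household model whose communities are all neutral satisfies~\eqref{eq:HF}.
\item Let $H$ be a community that is not neutral, and let $\rho=\rho(H)>1$. For every $L\ge2$ there is a household model consisting of $L$ layers, each of $5\cdot2^{k_H-2}$ copies of $H$, in which layer $\ell$ has stationary mass
\[
\frac{\rho^\ell}{\rho+\rho^2+\dots+\rho^L}.
\]
Its universe graph is triangle-free and not bipartite.
\end{enumerate}
\end{theorem}

In part (b), the household formula would give mass $1/L$ to every layer. In reality, the last $s$ layers have mass at least $1-\rho^{-s}$. The total variation distance between $\pi$ and the right-hand side of~\eqref{eq:HF} therefore tends to one as $L\to\infty$.

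Our main result identifies the neutral communities.

\begin{theorem}\label{thm:main}
Let $H$ be a community.
\begin{enumerate}
\item If $H$ is flat, then it is neutral for all $\alpha,\beta,\gamma>0$, and
\begin{equation}\label{eq:closed}
g_H(v)=d_v+\frac{2(\beta-\gamma)\,T_v}{\alpha+(d_v-1)\gamma}.
\end{equation}
\item Suppose that
\begin{equation}\label{eq:range}
q\ne1\qquad\text{and}\qquad \tfrac12\le q\le\max\{5,\,16p\}.
\end{equation}
Then $H$ is neutral if and only if it is flat.
\item If $H$ is not flat, then for each $p>0$ there are only finitely many $q>0$ for which $H$ is neutral.
\end{enumerate}
\end{theorem}

The range~\eqref{eq:range} does not depend on the size or the degrees of $H$. Within this range, the effect of one triangle with unequal degrees can never be cancelled by the rest of the community. The last theorem shows that such a cancellation does occur for other parameters.

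\begin{theorem}\label{thm:exception}
For every $p>0$ and every $q_0$ there are $q>q_0$ and a community $H$, with one arm per node and only two distinct degrees, that is neutral for $(p,q)$ but not flat. In every household model of neutral communities that contains $H$, there is an edge $\{v,w\}$ of $H$ with $\bar\pi(v,w)\ne\bar\pi(w,v)$.
\end{theorem}

For fixed $p$, call $q\ne1$ exceptional if some non-flat community is neutral for $(p,q)$. By Theorems~\ref{thm:main} and~\ref{thm:exception}, the exceptional values form a countable, unbounded set that avoids the interval $[1/2,\max\{5,16p\}]$. In particular, neither $5$ nor $16$ can be replaced by an arbitrarily large constant.

\paragraph{Relation to previous work.}
Double stochasticity was used by Meng and Masuda~\cite{MM} to treat $q=1$, and by Schroeder and Stegehuis~\cite{SS} for the walk observed between communities. Theorem~\ref{thm:dichotomy}(a) isolates the mechanism of the latter proof. The idea of solving each component separately and then matching inputs with outputs is also familiar from queueing networks~\cite{Kelly}. In Theorem~\ref{thm:dichotomy}(b), a community acts like one of the amplifiers in the electric networks of Bal\'azs and Folly~\cite{BF}, although we do not use their theory.

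When the whole graph is regular, \eqref{eq:closed} agrees with the stationary distribution in \cite[Theorem~3.6]{ABSS}. Theorem~\ref{thm:main}(a) amounts to gluing solutions of that form along edges that lie in no triangle. The same paper shows that a weighted Eulerianity condition characterizes regular graphs, and it discusses when the edge chain itself is doubly stochastic \cite[Example~4.2]{ABSS}. These are conditions on single steps of the walk. Neutrality concerns entire excursions through a community, so that different steps may compensate for each other.

To our knowledge, the necessity statements in Theorem~\ref{thm:main}(b),(c) and the examples of Theorem~\ref{thm:exception} are new. The edge directed detailed balance condition of~\cite{ABSS} implies $\bar\pi(v,w)=\bar\pi(w,v)$ on all edges \cite[Lemma~3.8]{ABSS}. The examples of Theorem~\ref{thm:exception} are therefore explained neither by vertex-transitivity nor by detailed balance.

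\section{Examples and Applications}\label{sec:examples}

We first apply Theorem~\ref{thm:main} to regular communities. We then compute $\rho(H)$ for two small modifications of a clique.

\subsection{Regular communities}

In the original formula of~\cite{SS}, the numerator of~\eqref{eq:HF} is $\E[\tau^{(\tilde H)}]$, so that all nodes of a community are equally likely. The following corollary gives the exact hypothesis that can replace vertex-transitivity in that statement.

\begin{corollary}
Let $H$ have one arm per node. Formula~\eqref{eq:HF}, with numerator $\E[\tau^{(H)}]$, holds for all $\alpha,\beta,\gamma>0$ and all household models built from copies of $H$ if and only if $H$ is regular and all its nodes lie in the same number of triangles.
\end{corollary}

\begin{proof}
If $d_v$ and $T_v$ are constant, then $H$ is flat and $g_H$ is constant by~\eqref{eq:closed}. Hence $g_H=\E[\tau^{(H)}]$, and Theorem~\ref{thm:dichotomy}(a) applies.

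Conversely, the formula gives equal mass to all copies of $H$. By Theorem~\ref{thm:dichotomy}(b), $H$ is neutral for all parameters, and so it is flat by Theorem~\ref{thm:main}(b). Apply Theorem~\ref{thm:dichotomy}(a) with universe graph $K_{|H|,|H|}$. It shows that~\eqref{eq:closed} does not depend on $v$. Taking $\beta=\gamma$ shows that $d_v$ is constant, and then taking $\beta\ne\gamma$ shows that $T_v$ is constant.
\end{proof}

\subsection{Average time in ring communities}

In the ring community $R_k$, the nodes are the elements of $\mathbb Z/k\mathbb Z$. Node $i$ is adjacent to $i\pm1$ and $i\pm2$ and has one arm. For $k\ge7$, the law of $\tau^{(R_k)}$ was written as a sum over step sequences in \cite[Section~4.2]{SS}, and its mean was not evaluated. Here $d_v=5$ and $T_v=3$, so~\eqref{eq:closed} gives
\[
\E[\tau^{(R_k)}]=\frac{5\alpha+6\beta+14\gamma}{\alpha+4\gamma},\qquad k\ge7.
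\]

\subsection{Cliques with unequal arms or a missing edge}\label{sec:cliques}

The following notion is used here and in all proofs. A \emph{flow} on a community $H$ is a real function $x$ on both orientations of its edges and arms such that
\begin{equation}\label{eq:flow}
x(v,w)=\sum_{u\in N(v)}\lambda(u,v,w)\,\frac{x(u,v)}{Z(u,v)}
\qquad\text{for all }v\in H,\ w\in N(v).
\end{equation}
Its values on the incoming arms form its input, and its values on the outgoing arms form its output. The walk leaves $H$ almost surely, so the transition matrix restricted to the directed edges of $H$ has spectral radius less than one. Hence every input $\mu$ determines a unique flow $x^\mu$. The value $x^\mu(e)$ is the sum over $i$ of $\mu_i$ times the expected number of traversals of $e$ during a visit that starts at arm $i$. In particular,
\begin{equation}\label{eq:output}
x^\mu\text{ has output }\mu S_H,\qquad\text{and}\qquad g_H(v)=\sum_{u\in N(v)}x^{\one}(u,v).
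\end{equation}

Suppose that positive numbers $c_v$ satisfy $c_vZ(u,v)=c_uZ(v,u)$ on all edges of $H$. By~\eqref{eq:Z}, setting $x(u,v)=x(v,u)=c_vZ(u,v)$ for $v\in H$ and $u\in N(v)$ defines a flow. Its input equals its output, so $\nu$ is proportional to $c_vA_v$ on the arms at $v$.

First let $H$ be a clique on $n\ge3$ nodes with arbitrary arm numbers $b_v$. On its edges we have $Z(u,v)=\alpha+(n-2)\beta+b_v\gamma$, and we take $c_v$ to be the inverse of this number. Every directed edge of the clique then carries flow $1$, and each arm at $v$ carries
\begin{equation}\label{eq:cliquearms}
\frac{\alpha+(n-2)\gamma+b_v\gamma}{\alpha+(n-2)\beta+b_v\gamma}
\end{equation}
in both directions. If the arms end in leaves, this flow is proportional to $\bar\pi$. For $n=3$ this is \cite[Theorem~4.2]{SS}, and for larger $n$ it is the extension anticipated there. For $\beta\neq\gamma$, the expression~\eqref{eq:cliquearms} is strictly monotone in $b_v$. Thus Theorem~\ref{thm:dichotomy}(b) applies as soon as two arm numbers differ.

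Next let $H$ be a clique on $n\ge4$ nodes with one edge removed and with one arm per node. The case $n=4$ without arms appears in \cite[Example~4.4]{ABSS}. Every edge between nodes of different degrees lies in $n-3$ triangles, so we can take $c_v=1/(A_v+(n-3)\eps)$. The vector $\nu$ is proportional to
\[
\frac{\alpha+(n-2)\gamma}{\alpha+(n-3)\beta+\gamma}
\qquad\text{and}\qquad
\frac{\alpha+(n-1)\gamma}{\alpha+(n-3)\beta+2\gamma}
\]
at the ends of the missing edge and at the other nodes, respectively. These values differ whenever $\beta\neq\gamma$. For $n=4$ and $(\alpha,\beta,\gamma)=(1,4,1)$ we obtain $\rho(H)=8/7$.

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{sec:dichotomy}

The equations~\eqref{eq:flow}, taken over all communities, are the stationarity equations of the edge chain on $G$. To find $\bar\pi$, it thus suffices to choose a positive flow on each community so that, on every joining edge, the output of each side equals the input of the other side.

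\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
For (a), put the flow $x^\one$ on every community. By neutrality all inputs and outputs equal one, so the flows fit together. Normalizing and using~\eqref{eq:output} gives~\eqref{eq:HF}.

For (b), write $k=k_H$. If $H$ had no triangle, then the constant function would be a flow by~\eqref{eq:Z}, and $H$ would be neutral. Hence $k\ge3$. Let $W$ be the Cartesian product of a $5$-cycle with $k-2$ copies of $K_2$. It is connected, triangle-free and $k$-regular, and it has $5\cdot2^{k-2}$ nodes. Its edges split into $k$ perfect matchings. Indeed, for $k=3$ it is a cubic graph with a Hamilton cycle of length ten, and each further factor $K_2$ adds one matching. Let $\sigma_r(y)$ be the partner of $y\in W$ in the $r$-th matching.

Choose arms $i\ne j$ with $\nu_j=\rho\nu_i$. Take one copy of $H$ for each pair $(\ell,y)\in\{1,\dots,L\}\times W$, and join the arms as follows.
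\begin{itemize}
\item For $r\notin\{i,j\}$, join arm $r$ of $(\ell,y)$ to arm $r$ of $(\ell,\sigma_r(y))$.
\item For $\ell<L$, join arm $j$ of $(\ell,y)$ to arm $i$ of $(\ell+1,y)$.
\item Join arm $i$ of $(1,y)$ to arm $i$ of $(1,\sigma_i(y))$, and arm $j$ of $(L,y)$ to arm $j$ of $(L,\sigma_j(y))$.
\end{itemize}
The universe graph is a subgraph of the Cartesian product of a path with $W$, so it is simple and triangle-free. It contains all edges between consecutive layers of this product, and it contains each edge of $W$ in at least one layer. It is therefore connected. Moreover, a $5$-cycle of $W$ lifts to a closed walk with five steps inside layers and an even number of steps between layers, so the universe graph is not bipartite.

Put the flow $\rho^\ell x^\nu$ on every copy in layer $\ell$. Since $\nu S_H=\nu$, its input and its output at arm $r$ both equal $\rho^\ell\nu_r$. The flows agree on edges inside a layer, because these join arms with the same label. They agree between layers because $\rho^\ell\nu_j=\rho^{\ell+1}\nu_i$. Hence the stationary mass of layer $\ell$ is proportional to $\rho^\ell$.
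\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first express neutrality as an overdetermined linear system, whose right-hand side vanishes for flat communities. We then show that every solution satisfies a quadratic identity with one term for each node. In the range~\eqref{eq:range} each of these terms is positive definite, and this forces the solution to be zero.

For a function $z$ on the directed edges of $H$, write
\[
s_v=\sum_{u\in N(v)\cap H}z(u,v),\qquad m(w,v)=\sum_{u\in N(v)\cap N(w)}z(u,v).
\]

\begin{lemma}\label{lem:system}
A community $H$ is neutral if and only if there is a real function $z$ on its directed edges such that
\begin{align}
Z(v,w)\,z(v,w)-\kappa\,z(w,v)-\eps\,m(w,v)&=\eps\,t_{vw}\,(a_v-a_w)&&\text{for all }(v,w),\label{eq:edge}\\
s_v&=0&&\text{for all }v.\label{eq:node}
\end{align}
In that case $x^\one(u,v)=Z(u,v)\,(a_v+z(u,v))$ for all $v\in H$ and $u\in N(v)$, where $z=0$ on the incoming arms.
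\end{lemma}

\begin{proof}
Write a function $x$ on the directed edges and the incoming arms as $x(u,v)=Z(u,v)(a_v+z(u,v))$. On an incoming arm we have $Z(u,v)=A_v$. Thus the input is $\one$ exactly when $z$ vanishes on these arms, which we now assume.

The weight $\lambda(u,v,w)$ equals $\gamma$, plus $\kappa$ if $u=w$, plus $\eps$ if $u$ is adjacent to $w$. Together with~\eqref{eq:Z}, this shows that the right-hand side of~\eqref{eq:flow} is
\begin{equation}\label{eq:rhs}
1+\eps t_{vw}a_v+\gamma s_v+\kappa z(w,v)+\eps m(w,v).
\end{equation}
For an outgoing arm $(v,w)$ this equals $1+\gamma s_v$. Every node has an arm, so the output is $\one$ if and only if~\eqref{eq:node} holds. For an edge $(v,w)$ of $H$, the left-hand side of~\eqref{eq:flow} is $1+\eps t_{vw}a_w+Z(v,w)z(v,w)$. Given~\eqref{eq:node}, equating this with~\eqref{eq:rhs} yields~\eqref{eq:edge}. Hence the solutions of \eqref{eq:edge}--\eqref{eq:node} correspond to the flows with input and output $\one$, and the claim follows from~\eqref{eq:output}.
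\end{proof}

The next lemma is the key step. It eliminates the right-hand side of~\eqref{eq:edge}, which is where the degree differences enter.

\begin{lemma}\label{lem:identity}
Let $z$ satisfy \eqref{eq:edge} and~\eqref{eq:node}. Then $z$ vanishes on all edges that lie in no triangle, and
\begin{equation}\label{eq:identity}
\sum_{v\in H}\ \sum_{\substack{u\in N(v)\\ t_{uv}>0}}
\frac{(A_v+\eps t_{uv})^2z(u,v)^2-\big(\kappa z(u,v)+\eps m(u,v)\big)^2}{t_{uv}}=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\{v,w\}$ be an edge of $H$ with $t_{vw}=0$. Then~\eqref{eq:edge} gives $A_wz(v,w)=\kappa z(w,v)$ and $A_vz(w,v)=\kappa z(v,w)$. Both nodes have degree at least two, so $A_v,A_w\ge\alpha+\gamma>|\kappa|$. Hence $z(v,w)=z(w,v)=0$.

On the directed edges of $H$, define
\[
I(v,w)=Z(v,w)z(v,w),\qquad O(v,w)=\kappa z(w,v)+\eps m(w,v).
\]
In the following sums, $w$ runs over the neighbors of $v$ in $H$. Each value $z(u,v)$ occurs $t_{uv}$ times in $\sum_w m(w,v)$. Since $s_v=0$, we get
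\begin{equation}\label{eq:bal1}
\sum_w O(v,w)=\eps\sum_w t_{vw}z(w,v)=\sum_w I(w,v).
\end{equation}
Equation~\eqref{eq:edge} says that
\begin{equation}\label{eq:IO}
I(v,w)-O(v,w)=\eps t_{vw}(a_v-a_w).
\end{equation}
The right-hand side is antisymmetric, so $I(v,w)+I(w,v)=O(v,w)+O(w,v)$. Summing over $w$ and using~\eqref{eq:bal1} yields
\begin{equation}\label{eq:bal2}
\sum_w I(v,w)=\sum_wO(w,v).
\end{equation}
By \eqref{eq:bal1} and~\eqref{eq:bal2}, the function $I+O$ has the same sum over the edges leaving a node as over the edges entering it. Consequently,
\[
\sum_{(v,w)}\big(I(v,w)+O(v,w)\big)(a_v-a_w)=0 .
\]
On edges with $t_{vw}=0$ we have $I=O=0$. Multiplying by $\eps$ and inserting~\eqref{eq:IO} on the remaining edges gives
\[
\sum_{(v,w):\,t_{vw}>0}\frac{I(v,w)^2-O(v,w)^2}{t_{vw}}=0 .
\]
Pairing the term $I(u,v)^2$ with the term $O(v,u)^2$ gives~\eqref{eq:identity}.
\end{proof}

The inner sum in~\eqref{eq:identity} only involves the graph induced on the neighbors of $v$. We now show that it is positive definite, whatever this graph is.

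\begin{lemma}\label{lem:local}
Let $\gamma=1$ and assume~\eqref{eq:range}. Let $d\ge 3$, and let $\Lambda$ be a graph whose degrees $t_u$ satisfy $1\le t_u\le d-2$. For a real vector $z\ne0$ on the nodes of $\Lambda$, let $m_u$ be the sum of $z$ over the neighbors of $u$. Then
\[
Q(z):=\sum_{u}\frac{(d+\kappa+\eps t_u)^2z_u^2-(\kappa z_u+\eps m_u)^2}{t_u}>0 .
\]
\end{lemma}

\begin{proof}
We have $\kappa=q/p-1>-1$ and $\eps=q-1$. By~\eqref{eq:range}, either $-1/2\le\eps<0$, or $\eps>0$ and at least one of $\eps\le4$ and $\kappa\le15$ holds. In both cases we use the Cauchy--Schwarz bound
\begin{equation}\label{eq:CS}
\sum_u\frac{m_u^2}{t_u}\le\sum_u\sum_{u'\sim u}z_{u'}^2=\sum_ut_uz_u^2 .
\end{equation}

\emph{The case $-1/2\le\eps<0$.} Consider the norm $\|y\|^2=\sum_uy_u^2/t_u$. By~\eqref{eq:CS} we have $\|m\|\le(d-2)\|z\|$, and thus
\[
\|\kappa z+\eps m\|\le\Big(|\kappa|+\frac{d-2}{2}\Big)\|z\| .
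\]
On the other hand, $\kappa>-1$ implies for every $u$ that
\[
d+\kappa+\eps t_u\ge\kappa+2+\frac{d-2}{2}>|\kappa|+\frac{d-2}{2}.
\]
Together these inequalities give $Q(z)>0$.

\emph{The case $\eps>0$.} Expanding the squares gives
\[
Q(z)=\sum_u\Big(\frac{d(d+2\kappa)}{t_u}+2\eps(d+\kappa)\Big)z_u^2
+\eps^2\sum_u\Big(t_uz_u^2-\frac{m_u^2}{t_u}\Big)
-2\kappa\eps\sum_u\frac{z_um_u}{t_u}.
\]
The middle sum is non-negative by~\eqref{eq:CS}. For any $\theta>0$, the inequality $2|z_um_u|\le\theta z_u^2+m_u^2/\theta$ and~\eqref{eq:CS} yield
\[
2\Big|\sum_u\frac{z_um_u}{t_u}\Big|\le\sum_u\Big(\frac{\theta}{t_u}+\frac{t_u}{\theta}\Big)z_u^2 .
\]
Hence $Q(z)\ge\sum_uc(t_u)z_u^2$, where
\[
c(t)=\frac{d(d+2\kappa)}{t}+2\eps(d+\kappa)-|\kappa|\,\eps\Big(\frac\theta t+\frac t\theta\Big).
\]
It remains to choose $\theta$ so that $c(t)>0$ for $1\le t\le d-2$.

If $\kappa\le0$, take $\theta=1$. Then $|\kappa|(1/t+t)\le d-1<d+\kappa$ and $d+2\kappa>0$, so $c(t)>0$. If $\kappa>0$, then
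\[
c(t)=\frac{d^2}{t}+\frac{2\kappa d}{t}+2\eps d-\kappa\eps\,\frac{(\theta-t)^2}{\theta t}.
\]
When $\eps\le4$, take $\theta=d/2$. Then $|\theta-t|\le\theta$, so the subtracted term is at most $\kappa\eps d/(2t)\le2\kappa d/t$, and $c(t)>0$.

When $\kappa\le15$, take $\theta=\sqrt{d-2}\ge1$. Then $1/\theta\le t/\theta\le\theta$, so the subtracted term is at most $15\eps(\theta-1)^2/\theta$. This is less than $2\eps d$, because
\[
2d\theta-15(\theta-1)^2=2\theta^3-15\theta^2+34\theta-15=6+(\theta-1)(\theta-3)(2\theta-7)>0 .
\]
Indeed, for $\theta\ge1$ the last product is negative only when $3<\theta<7/2$, and there it is at least $-5/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) If $H$ is flat, then $t_{vw}(a_v-a_w)=0$ on every edge, so $z=0$ solves \eqref{eq:edge} and~\eqref{eq:node}. By Lemma~\ref{lem:system}, $H$ is neutral and $x^\one(u,v)=1+\eps t_{uv}a_v$. Summing over $u\in N(v)$ gives~\eqref{eq:closed}.

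(b) Rescale the weights so that $\gamma=1$. Suppose that $H$ is neutral, and take $z$ from Lemma~\ref{lem:system}. For a node $v$ that lies in a triangle, let $\Lambda_v$ be the graph induced on the neighbors $u$ of $v$ with $t_{uv}>0$. The degree of $u$ in $\Lambda_v$ is $t_{uv}$. It is at most $d_v-2$, because neither $u$ nor the end of an arm at $v$ is a common neighbor of $u$ and $v$.

The inner sum in~\eqref{eq:identity} is the form $Q$ of Lemma~\ref{lem:local} for $\Lambda=\Lambda_v$, $d=d_v$ and $z_u=z(u,v)$. Since these positive definite forms sum to zero, $z$ vanishes on all edges that lie in a triangle. By Lemma~\ref{lem:identity} it also vanishes on the other edges. Now~\eqref{eq:edge} and $\eps\ne0$ give $a_v=a_w$, and hence $d_v=d_w$, whenever $t_{vw}>0$. So $H$ is flat. The converse is part (a).

(c) Fix $\alpha$ and $\beta$. By \eqref{eq:flow} and Cramer's rule, the column sums of $S_H$ are rational functions of $\gamma$. By (b), one of them differs from $1$ at $\gamma=\beta/2$. This column sum equals $1$ for only finitely many $\gamma$.
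\end{proof}

\section{Proof of Theorem~\ref{thm:exception}}\label{sec:exception}

We need a solution of \eqref{eq:edge}--\eqref{eq:node} on a non-flat community. The difficulty is that~\eqref{eq:node} imposes one condition per node, while we can only tune the single parameter $\gamma$. We therefore build the community from many copies of one two-colored graph $F$, in such a way that all nodes of the same color impose the same condition. A conservation law makes the two resulting conditions equivalent. The graph $F$ is designed so that the one remaining quantity changes sign as $\gamma$ decreases.

A coloring below is any map $\chi$ from the nodes to $\{0,1\}$. Adjacent nodes may have the same color.

\begin{lemma}\label{lem:motif}
Let $\alpha,\beta>0$ and $0<\gamma_0<\min\{\alpha,\beta\}$. There are a connected colored graph $F$, an integer $r\ge0$ and a number $\gamma\in(0,\gamma_0)$ with the following properties. Some triangle of $F$ contains both colors, and the two color classes have the same degree sum $D$. Moreover, with $d=D+1+2r$, there is a function $f$ on the directed edges of $F$ such that
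\begin{equation}\label{eq:motif}
\big(\gamma(d+2\chi_w)+\kappa+\eps t_{vw}\big)f(v,w)-\kappa f(w,v)-\eps\!\!\sum_{u\in N(v)\cap N(w)}\!\!f(u,v)=\eps t_{vw}(\chi_w-\chi_v)
\end{equation}
for all $(v,w)$, and such that both sums
\[
\Phi_c=\sum_{(v,w):\,\chi_w=c}f(v,w),\qquad c\in\{0,1\},
\]
are zero. Here neighborhoods and triangle counts are taken in $F$.
\end{lemma}

\begin{proof}
\emph{Step 1: the graph.} The function $\varphi(t)=\beta t/(\alpha+\beta t)$ is strictly increasing. Choose $n\ge1$ such that
\begin{equation}\label{eq:n}
n\,\varphi(4)>(n+1)\,\varphi(2).
\end{equation}
Take disjoint cliques $V_0,\dots,V_{2n+1}$. The two end cliques have $N\ge3$ nodes each, and all others have three nodes. The nodes of $V_i$ get color $i\bmod2$. For even $i$, choose two nodes of $V_i$ and two nodes of $V_{i+1}$, and add the four edges between the two pairs. For odd $i<2n+1$, add all nine edges between $V_i$ and $V_{i+1}$. This defines $F$.

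An edge between $V_i$ and $V_{i+1}$ lies in two triangles if $i$ is even, and in four if $i$ is odd. Both color classes have degree sum $D=N(N-1)+19n+4$. The graph $F$ is a union of a sequence of cliques of size at least three, in which consecutive cliques share an edge. Hence any two edges of $F$ are linked by a sequence of triangles in which consecutive triangles share an edge.

Define levels $\zeta_0,\dots,\zeta_{2n+1}$ by
\[
\zeta_0=0,\qquad
\zeta_{i+1}-\zeta_i=
\begin{cases}
\varphi(2)&\text{if $i$ is even},\\
-\varphi(4)&\text{if $i$ is odd},
\end{cases}
\]
and put $\zeta(v)=\zeta_i$ for $v\in V_i$. On every directed edge of $F$ we then have
\begin{equation}\label{eq:levels}
\zeta(w)-\zeta(v)=\varphi(t_{vw})(\chi_w-\chi_v).
\end{equation}
So on each edge with two colors, the end of color $1$ is the higher one. Nevertheless, \eqref{eq:n} gives $\zeta_{2n+1}<\zeta_0$.

Let $\bar\zeta_c$ be the average of $\zeta$ over the nodes of color $c$, weighted by their degrees in $F$. As $N\to\infty$, we have $\bar\zeta_0\to\zeta_0$ and $\bar\zeta_1\to\zeta_{2n+1}$. We fix $N$ so large that
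\begin{equation}\label{eq:reversal}
\bar\zeta_0>\bar\zeta_1 .
\end{equation}

\emph{Step 2: a conservation law.} Write~\eqref{eq:motif} as $M_\gamma f=h_\gamma$, keeping in mind that $\kappa=\alpha-\gamma$ and $\eps=\beta-\gamma$. For $0<\gamma\le\gamma_0$ both $\kappa$ and $\eps$ are positive. The absolute values of the off-diagonal entries in row $(v,w)$ sum to $\kappa+\eps t_{vw}$, so $M_\gamma$ is strictly diagonally dominant. Hence there is a unique solution $f_\gamma$, and it is continuous in $\gamma$. Let $\Phi_0(\gamma)$ and $\Phi_1(\gamma)$ be its two sums.

Now add up~\eqref{eq:motif} over all directed edges. The right-hand sides cancel in pairs. The value $f(u,v)$ occurs on the diagonal, once with coefficient $-\kappa$, and $t_{uv}$ times with coefficient $-\eps$. Its total coefficient is therefore $\gamma(d+2\chi_v)$, and we obtain
\begin{equation}\label{eq:conservation}
d\,\Phi_0(\gamma)+(d+2)\,\Phi_1(\gamma)=0 .
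\end{equation}
It thus suffices to find a zero of $\Phi_0$.

\emph{Step 3: the sign at $\gamma_0$.} Take $\gamma=\gamma_0$ and let $r\to\infty$, so that $d\to\infty$. Then $M_{\gamma_0}/d$ tends to $\gamma_0$ times the identity, and $d\,f_{\gamma_0}\to h_{\gamma_0}/\gamma_0$. It follows that
\[
d\,\Phi_0(\gamma_0)\longrightarrow-\frac{\beta-\gamma_0}{\gamma_0}\sum_{\{v,w\}:\,\chi_v\ne\chi_w}t_{vw}<0,
\]
where the sum runs over edges of $F$. We fix $r$ so large that $\Phi_0(\gamma_0)<0$.

\emph{Step 4: the sign as $\gamma\to0$.} The coefficients of~\eqref{eq:motif} extend continuously to $\gamma=0$, where
\[
(M_0f)(v,w)=(\alpha+\beta t_{vw})f(v,w)-\alpha f(w,v)-\beta\sum_{u\in N(v)\cap N(w)}f(u,v).
\]
If $M_0f=0$, then $f(v,w)$ is an average, with positive weights, of $f(w,v)$ and the values $f(u,v)$ in this sum. If $f$ attains its maximum at $(v,w)$, it therefore attains it on all six directed edges of every triangle containing $\{v,w\}$. By the linking property from Step 1, $f$ is constant. Consequently, the linear map
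\[
\mathcal L_\gamma f=\Big(M_\gamma f,\ \sum_{(v,w)}(d+2\chi_w)f(v,w)\Big)
\]
is injective at $\gamma=0$. By continuity, there is a constant $C$ such that $\|f\|\le C\|\mathcal L_\gamma f\|$ for all $f$ and all sufficiently small $\gamma$.

Define
\[
f_0(v,w)=\zeta(w)-\frac{d\,\bar\zeta_0+(d+2)\,\bar\zeta_1}{2d+2}.
\]
By~\eqref{eq:levels}, we have $(M_0f_0)(v,w)=(\alpha+\beta t_{vw})(\zeta(w)-\zeta(v))=h_0(v,w)$. The constant in $f_0$ is chosen so that $\mathcal L_0f_0=(h_0,0)$. By~\eqref{eq:conservation}, we also have $\mathcal L_\gamma f_\gamma=(h_\gamma,0)$ for $\gamma>0$. Hence
\[
\|f_\gamma-f_0\|\le C\,\|(h_\gamma,0)-\mathcal L_\gamma f_0\|\longrightarrow0\qquad\text{as }\gamma\to0 .
\]
Using~\eqref{eq:reversal}, we conclude that
\[
\lim_{\gamma\to0}\Phi_0(\gamma)=D\,\frac{d+2}{2d+2}\,(\bar\zeta_0-\bar\zeta_1)>0 .
\]
By Step 3 and the intermediate value theorem, $\Phi_0$ has a zero in $(0,\gamma_0)$.
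\end{proof}

Next we assemble copies of a colored graph without creating new triangles. We adapt the standard construction of graphs of large girth from finite groups. It relies on the residual finiteness of free groups~\cite{Magnus}: for any finite set of non-identity elements of a free group, there is a homomorphism to a finite group that maps none of them to the identity.

\begin{lemma}\label{lem:assembly}
Let $F^+$ be a colored graph in which both colors occur. There is a finite colored graph that is an edge-disjoint union of color-preserving copies of $F^+$ and has the following properties. Every triangle lies in a single copy. For every node $v$ and every node $x$ of $F^+$ of the same color, there is exactly one copy in which $v$ is the image of $x$.
\end{lemma}

\begin{proof}
By residual finiteness, there is a finite group $\Gamma$ with elements $g_x$, indexed by the nodes of $F^+$, such that no non-empty reduced word of length at most six in these elements and their inverses is the identity. Take the node set $\Gamma\times\{0,1\}$, colored by the second coordinate. For each $h\in\Gamma$, embed a copy of $F^+$ by the injective map $x\mapsto(hg_x,\chi_x)$. The node $(h',\chi_x)$ is the image of $x$ exactly in the copy $h=h'g_x^{-1}$.

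Consider a closed walk of length $s\in\{2,3\}$ whose $j$-th step is the image of the directed edge $(x_j,y_j)$ in the copy $h_j$. With indices modulo $s$, we have $h_jg_{y_j}=h_{j+1}g_{x_{j+1}}$, and therefore
\[
(g_{y_1}g_{x_2}^{-1})\cdots(g_{y_s}g_{x_1}^{-1})=1 .
\]
Since $s\le3$, the indices $j$ with $y_j\ne x_{j+1}$ are cyclically consecutive. Rotate the product so that they come first, and delete the other factors, which are trivial. The remaining word is reduced, because $x_j\ne y_j$ for all $j$. It must therefore be empty. Thus $y_j=x_{j+1}$ for all $j$, and all $h_j$ coincide. The case $s=2$ shows that the copies are edge-disjoint, and the case $s=3$ shows that every triangle lies in one copy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exception}]
We may assume that $q_0\ge1$. Put $\beta=1$ and $\alpha=1/p$, and choose $0<\gamma_0<\min\{\alpha,1/q_0\}$. Take $F,r,\gamma$ and $f$ from Lemma~\ref{lem:motif}. Then $q=1/\gamma>q_0$.

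Let $F^+$ be the disjoint union of $F$, of $r$ single edges with both ends of color $0$, and of $r+1$ single edges with both ends of color $1$. Apply Lemma~\ref{lem:assembly} to $F^+$. Let $H$ be a connected component of the resulting graph, and give every node one arm. Each node is the image of every node of $F^+$ of its color exactly once, so
\[
d_v=1+D+2r+2\chi_v=d+2\chi_v .
\]
The community $H$ contains a copy of $F$, and hence a triangle with both colors. It is therefore not flat.

Let $\delta=1/(\gamma d+\kappa)-1/(\gamma(d+2)+\kappa)$, so that $a_v-a_w=\delta(\chi_w-\chi_v)$. Define $z=\delta f$ on every copy of $F$ in $H$, and $z=0$ on the images of the single edges. Every triangle of $H$ lies in one copy of $F$. Thus~\eqref{eq:edge} is $\delta$ times~\eqref{eq:motif} on the copies of $F$, and it is trivial on the other edges. For a node $v$ of color $c$, the sum $s_v$ contains the value of $\delta f$ on each directed edge of $F$ with head of color $c$ exactly once. Hence $s_v=\delta\Phi_c=0$. By Lemma~\ref{lem:system}, $H$ is neutral.

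Finally, consider a household model of neutral communities that contains $H$. By the proof of Theorem~\ref{thm:dichotomy}(a), $\bar\pi$ is proportional to $x=x^\one$ on $H$. Suppose that $x(v,w)=x(w,v)$ on all edges of $H$. By neutrality, this also holds on the arms. With $y(u,v)=x(u,v)/Z(u,v)$, equation~\eqref{eq:flow} becomes
\[
y(w,v)=\sum_{u\in N(v)}\frac{\lambda(u,v,w)}{Z(w,v)}\,y(u,v)\qquad\text{for all }v\in H,\ w\in N(v).
\]
By~\eqref{eq:Z}, the right-hand side is an average with positive weights. So $y(\cdot,v)$ is constant, and its value on an arm shows that it equals $a_v$. This means that $z=0$. Since $\eps\ne0$, equation~\eqref{eq:edge} now implies that $H$ is flat, which is a contradiction.
\end{proof}

\section{Conclusion and discussion}\label{sec:conclusion}

For $q\neq1$ with $1/2\le q\le\max\{5,16p\}$, we have found all communities in our model for which the household formula is valid regardless of the wiring. They are the flat ones, and for them the stationary distribution depends only on degrees and triangle counts. Every other community amplifies the stationary flow between two of its arms, and a suitable wiring repeats this amplification in every layer. For larger $q$, the classification holds outside a countable set of values for each $p$, and Theorem~\ref{thm:exception} shows that this set is infinite.

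We have not determined the full set of exceptional parameters. The constants $5$ and $16$ come from Lemma~\ref{lem:local}, and we do not claim that they are optimal. For $q<1/2$, Theorem~\ref{thm:main}(c) still applies to each fixed community, but we do not know whether any exceptional value exists there.

The assumption that every node has an arm is essential for the classification. If nodes without arms are allowed, then for instance every community with a single arm is neutral, whatever its triangles are. It would be interesting to know how many nodes must have arms before neutrality forces flatness.

\end{document}
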